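# Carrier formation on singular arcs in bandlimited periodic optimisation of single-input linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by voltage tracking in DC/AC converters, we ask whether the optimal input with $n$ harmonics approaches the unrestricted optimal input $u^*$ as $n$ grows. We consider periodic linear quadratic (LQ) problems with one input, the constraint $|u|\le1$, a bandlimited excitation, and a strictly convex cost that weights only the state. We assume that bang and singular arcs cover the period up to a countable set, which allows chattering. For relative degree one, the inputs converge in $L^2$. For relative degree at least two, provided that the switching function has a simple zero, the optimal bandlimited input equals $u^*$ plus a carrier at the cutoff frequency with amplitude $1-|u^*|$, up to an error vanishing in $L^2$. It therefore fails to converge on every singular arc. Finally, we verify all the hypotheses, and the presence of singular arcs, for a slightly overloaded RLC inverter with a sinusoidal reference. There the limiting relative $L^2$ error of the input tends to about $47.6\%$ as the overload tends to zero.

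**Keywords** Fourier series, periodic optimal control, bandlimited, singular arcs, ringing, Hardy spaces

## 1 Introduction

Fourier-based methods replace the unknown trajectories of an optimal control problem with finite Fourier series (FS). They were developed by Nagurka and Yen [1] and have been applied, for instance, to wave energy conversion [2].

Moretti, Zaccarian and Blanchini [3] formulated the method for constrained periodic LQ problems, with the dynamics and the constraints satisfied at all times. One of their motivations is that bandlimited inputs are smooth, and hence easier to implement. In their inverter example the input is indeed smooth for $n=10$, whereas fast oscillations appear for $n=60$. This raises a question: what does the optimal bandlimited input look like when $n$ is large?

The convergence results known to us do not answer it. Analyses of Fourier schemes concern smooth solutions or the approximation of a given function [4, 5]. The theory of Hager et al. [6] for Gauss collocation allows input constraints, but requires a strongly convex Hamiltonian, which excludes singular arcs. Ringing on singular arcs has been observed numerically for collocation schemes [7, 8], which enforce the dynamics only at finitely many points.

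The closest result in spirit comes from function theory. Baratchart, Leblond and Seyfert [9, Theorem 2] proved that a best $H^2$ approximant on an arc, subject to a modulus bound on the complementary arc, saturates that bound almost everywhere unless the approximation is exact. As in their work, we use outer functions as multipliers, an idea due to Carleman, Goluzin and Krylov. Their approximant is analytic by definition, whereas in our problem the analytic structure arises at the edge of the frequency band.

In this paper, we identify the limiting input for single-input problems with an amplitude bound and no input weight, under Assumptions 1 and 2 below. For relative degree one, the inputs converge. For higher relative degree, a single transversal switching anywhere in the period forces an oscillation at the cutoff frequency on all singular arcs. This oscillation takes up the whole margin between $|u^*|$ and the bound. It belongs to the exact, unique minimiser and, unlike a Gibbs oscillation, it is not confined to shrinking intervals.

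Sect. 2 states the problem and the main result. Sect. 3 derives the optimality conditions, and Sect. 4 proves the main result. Sect. 5 treats the inverter, and Sect. 6 concludes.

## 2 Periodic optimisation with a bounded input

### 2.1 System model

We scale the period to $2\pi$ and the input bound to $1$. Integrals and norms refer to $dt/2\pi$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and functions are identified with measures accordingly. As in [3], the system is

$$\dot x=Ax+B(u+d),\tag{1}$$

with $A$ Hurwitz. The input $u$ is scalar and $d$ is a real trigonometric polynomial. For $P=P^\top\ge0$, the cost of the periodic response is

$$J(u)=\int x^\top Px=\sum_{k\in\mathbb Z}\Pi(k)|\hat u(k)+\hat d(k)|^2,\qquad \Pi(k)=|P^{1/2}(ikI-A)^{-1}B|^2.\tag{2}$$

**Assumption 1** *$\Pi(k)>0$ for every integer $k$.*

Since $\Pi$ is even and rational, $\Pi(k)\sim ck^{-2r}$ for an integer $r\ge1$, the *relative degree*. The Fourier multiplier $L$ with symbol $1/\Pi$ splits as $L=L_0+R$. Here $L_0$ is an even polynomial in $D=d/dt$ whose leading term is a positive multiple of $(-1)^rD^{2r}$. The symbol of $R$ is rational and $O(k^{-2})$, so $R$ is bounded on $L^\infty$. Summation by parts shows that its kernel is smooth away from the origin.

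The *switching function* $\sigma$ of an input $u$ is defined by

$$L\sigma=-(u+d).\tag{3}$$

For $|u|\le1$, it is uniformly bounded in $W^{2r,\infty}$, because $k^{2r}\Pi(k)=c+O(k^{-2})$. For any other input $v$,

$$J(v)=J(u)-2\int\sigma(v-u)+\sum_k\Pi(k)|\hat v(k)-\hat u(k)|^2.\tag{4}$$

### 2.2 Optimisation problem formulation

**Problem 1** *Minimise $J(u)$ over measurable $u$ with $|u|\le1$.*

**Problem 2** *Minimise $J(u)$ over real trigonometric polynomials of degree at most $n$ with $|u(t)|\le1$ for all $t$.*

These are Problems 1 and 2 of [3] in the present setting. By strict convexity they have unique solutions $u^*$ and $u_n$, with switching functions $\sigma^*$ and $\sigma_n$.

By (4), $u^*=\operatorname{sgn}\sigma^*$ on the open set $\mathcal B=\{\sigma^*\ne0\}$, whose components are the *bang arcs*. In the interior of $\{\sigma^*=0\}$, the input $u^*=-d-R\sigma^*$ is smooth. We denote by $\mathcal S$ the part of that interior where $|u^*|<1$, and call its components the *singular arcs*. Let $\Omega=\mathcal B\cup\mathcal S$.

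**Assumption 2** *The closed set $Z=\mathbb T\setminus\Omega$ is countable.*

This allows infinitely many switchings. It holds automatically for output tracking in plants without zeros when $d$ is nonconstant (Proposition 11).

### 2.3 Limiting shape of the optimal input

**Proposition 1 (main result)** *Let Assumptions 1 and 2 hold.*

*(i) If $r=1$, then $u_n\to u^*$ in $L^2$.*

*(ii) If $r\ge2$ and $\sigma^*$ has at least one simple zero, then for every $\delta>0$ there are smooth complex functions $\alpha_n$, with $|\alpha_n|\le2$ and $|\dot\alpha_n|\le Cn^\delta$, such that*

$$u_n-u^*-\operatorname{Re}(\alpha_ne^{int})\to0,\qquad |\alpha_n|\to1-|u^*|\qquad\text{in }L^2.\tag{5}$$

The hypothesis of a simple zero cannot just be omitted: if $|d|<1$, then $\mathcal S=\mathbb T$ and $u_n=u^*=-d$ for large $n$.

To state some consequences, fix even trigonometric polynomials $K_n$ with mean $1$ and degree at most $n/2$, comparable to $n(1+n|t|)^{-4}$ on $[-\pi,\pi]$. The convolution of a Jackson kernel with itself is an example.

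**Proposition 2** *Under the hypotheses of Proposition 1(ii),*

$$\lim_{n\to\infty}\|u_n-u^*\|_2=\lim_{n\to\infty}\frac{\|\dot u_n\|_2}{n}=\frac{\|1-|u^*|\|_2}{\sqrt2}.\tag{6}$$

*In particular, $u_n\to u^*$ in $L^2$ if and only if there are no singular arcs. For each $\varepsilon\in(0,1)$, the truncation of $u_n$ at order $n-n^\varepsilon$ tends to $u^*$ in $L^2$. The filtered inputs $K_n*u_n$ are feasible, tend to $u^*$ in $L^2$, and have cost $J(u^*)+O(n^{-2})$.*

To deduce this from Proposition 1, take $\delta<\varepsilon$. The bound on $\dot\alpha_n$ confines $\alpha_n$ to frequencies $|k|<n^\varepsilon$, up to $o(1)$ in $L^2$. The carrier in (5) is thus confined to $||k|-n|<n^\varepsilon$, and its squared norm is $\|\alpha_n\|_2^2/2+o(1)$. This gives the first limit and both convergence claims. Applying the multiplier $\min(|k|/n,1)$ to (5) gives the second limit. Feasibility follows from $K_n\ge0$, and the cost bound from (7) below, applied to $u^*$ and to $u_n$.

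## 3 Optimality conditions for the bandlimited problem

Throughout Sects. 3 and 4, Assumptions 1 and 2 hold, $n$ is large, and we write $u,\sigma$ for $u_n,\sigma_n$. Constants $c,C>0$ do not depend on $n$. We write $X\preceq Y$ if $X\le C_\varepsilon n^\varepsilon Y$ for every $\varepsilon>0$, and $O(n^{-\infty})$ for a quantity that is $O(n^{-N})$ for every $N$. The classical facts about FS and Hardy spaces that we use can be found in [10, 11].

Besides $K_n$, we need two kernels. The Poisson kernel $p_y$ has coefficients $e^{-y|k|}$ and satisfies $|p_y^{(j)}|\le C_jy^{-j}p_y$. The kernel $\Theta_n$ has coefficients $\theta(k/n)$, where $\theta$ is smooth, even, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. It satisfies

$$|\Theta_n^{(j)}(t)|\le C_{j,N}\,n^{j+1}(1+n|t|)^{-N}\quad(|t|\le\pi),\qquad \|f-\Theta_n*f\|_\infty\le Cn^{-4}\|f^{(4)}\|_\infty.$$

### 3.1 Weak convergence

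**Proposition 3** *We have $\|\sigma-\sigma^*\|_{H^r}=O(1/n)$, and $u\to u^*$ weakly in $L^2$.*

Indeed, $\|f-K_n*f\|_\infty\le Cn^{-2}\|\ddot f\|_\infty$ and $|1-\hat K_n(k)|\le C|k|/n$. Moving $K_n$ onto the switching function in (4) gives

$$J(K_n*v)\le J(v)+Cn^{-2}\qquad\text{whenever }|v|\le1.\tag{7}$$

Hence $J(u)-J(u^*)=O(n^{-2})$. By (4) at $u^*$, this difference is at least $\sum\Pi|\hat u-\hat u^*|^2$, which is comparable to $\|\sigma-\sigma^*\|_{H^r}^2$. Both claims follow.

### 3.2 The multiplier of the input constraint

By (4), $u$ maximises $v\mapsto\int\sigma v$ over the feasible set of Problem 2. The Hahn–Banach theorem extends this functional from polynomials of degree at most $n$ to a real measure $\mu$ with $\|\mu\|=\int\sigma u\le C$. Since $\int u\,d\mu=\|\mu\|$, the measure is supported where $|u|=1$, and $\dot u$ vanishes there. With $\rho=\mu-\sigma$, we obtain

$$u\mu=|\mu|,\qquad \dot u\mu=0,\qquad \hat\rho(k)=0\quad\text{for }|k|\le n.\tag{8}$$

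The spectrum of $u$ thus ends where that of $\rho$ begins. For $\zeta=t+iy$ with $y>0$, define

$$U(\zeta)=e^{in\zeta}u(\zeta),\qquad W(\zeta)=\sum_{j\ge1}\hat\rho(n+j)e^{ij\zeta},\qquad G=UW,\qquad F=(U'-inU)W.$$

These are holomorphic functions of $z=e^{i\zeta}$ in the unit disc, and $|U|\le1$. Their boundary distributions satisfy

$$\rho=2\operatorname{Re}(e^{int}W),\qquad u\rho=2\operatorname{Re}G,\qquad \dot u\rho=2\operatorname{Re}F.\tag{9}$$

The coefficients of $G$ and $F/n$ are bounded, by (9) and Bernstein's inequality $|\dot u|\le n$. Therefore $|G|+|F|/n\le C/y$.

For $\varphi\ge0$ and smooth $v$ with $|v|\le1$, (8) gives

$$\int\varphi u\,d\rho\ge\int\varphi v\,d\rho+\int\varphi(1-|v|)\,d|\mu|+\int\varphi(v-u)\sigma.\tag{10}$$

By (3) and Proposition 3, we also have

$$\sigma=O(1/n),\qquad u^*-u=L_0\sigma+O(1/n)\qquad\text{uniformly on }\mathcal S.\tag{11}$$

### 3.3 Local positivity

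Until the end of Sect. 4.4, we assume the hypotheses of Proposition 1(ii). Decreasing $\delta$ only strengthens that statement, so we fix $0<\delta\le1/(4r)$. In particular, $\delta\le1/8$.

**Proposition 4** *Let $K\subset\Omega$ be a compact arc, and let $\varphi=\varphi_n>0$ satisfy*

$$\int\varphi\le1,\qquad|\varphi^{(j)}|\le C_jn^{j\delta}\varphi\quad(j\ge1),\qquad\varphi\le C_0n^{-5}\ \text{ outside }K.\tag{12}$$

*Then, uniformly over such $\varphi$, and with $h_K=\min_K(1-|u^*|)$,*

$$\int\varphi u\,d\rho\ge\begin{cases}c\int_K\varphi|u-u^*|-Cn^{-4},&K\subset\mathcal B,\\[2pt](h_K-o(1))\int\varphi\,d|\mu|-Cn^{-4},&K\subset\mathcal S.\end{cases}\tag{13}$$

To prove this, apply (10) with a fixed $v$ equal to $u^*$ on $K$. The coefficients of $\varphi v$ are $O((n^\delta/|k|)^j)$ for every $j$, so the first term on the right is $O(n^{-\infty})$ by (8). If $K\subset\mathcal B$, then $(u^*-u)\sigma\ge c|u-u^*|$ on $K$, which settles the first case.

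Let $K\subset\mathcal S$ and put $f=\sqrt\varphi\,\sigma$. Integration by parts and (12) give

$$\int\varphi\sigma L_0\sigma\ge c\|f^{(r)}\|_2^2-C\sum_{\substack{i,j\le r\\ i+j<2r}}n^{(2r-i-j)\delta}\|f^{(i)}\|_2\|f^{(j)}\|_2\ge-Cn^{2r\delta}\|f\|_2^2.$$

The last step uses $\|f^{(i)}\|_2\le\|f\|_2^{1-i/r}\|f^{(r)}\|_2^{i/r}$ and Young's inequality. Since $2r\delta\le\frac12$, (11) and (12) imply

$$\int\varphi(v-u)\sigma\ge-Cn^{-1/2}\int\varphi|\sigma|-Cn^{-4}.$$

Because $r\ge2$, we have $\sigma=\Theta_n*\sigma+O(n^{-4})=\Theta_n*\mu+O(n^{-4})$. Moreover, $\varphi(t+s)\le C\varphi(t)$ for $|s|\le n^{-\delta}$, so $|\Theta_n|*\varphi\le C\varphi+O(n^{-\infty})$. Thus

$$\int\varphi|\sigma|\le C\int\varphi\,d|\mu|+Cn^{-4}.$$

Substitution in (10) proves Proposition 4.

## 4 Identification of the limiting input

We first show that a single number,

$$M=\max_t|G(t+i)|+n^{-7/2},$$

controls the solution on all bang and singular arcs. A simple zero of $\sigma^*$ then forces $M$ to be at least about $n^{-3}$. This exceeds the error $n^{-4}$ in (13), which allows us to cancel the factor $W$ from $G=UW$ and obtain a lower bound for $|U|$.

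### 4.1 Propagation of estimates along the period

The following stability estimate is proved in Appendix A.

**Proposition 5** *For every compact $K\subset\Omega$ and $\varepsilon\in(0,1)$, there are a compact $K'\subset\Omega$ containing $K$ and a constant $C$ with the following property. Let $f$ be holomorphic in the unit disc and smooth up to the boundary, with $|f|\le1$. If $\operatorname{Re}f>0$ on $K'$ and $|f|\le\eta\le1$ for $|z|\le1/e$, then $\int_K\operatorname{Re}f\le C\eta^{1-\varepsilon}$.*

**Proposition 6** *For compact $K\subset\mathcal B$, we have $\int_K|u-u^*|\preceq M$. For compact $K\subset\mathcal S$, we have $|\mu|(K)\preceq M$.*

To see this, let $\kappa(s)$ be the multiple of $\exp(n^\delta\cos s)$ with mean $1$. As $t$ ranges over a compact subset of $\Omega$, the functions $\kappa(t-\cdot)$ satisfy (12) uniformly, with arcs taken from a finite list.

Set $f=2\kappa*G+n^{-7/2}$, with convolution in $t$. On the boundary, $\operatorname{Re}f=\kappa*(u\rho)+n^{-7/2}$. By (13), this is positive on any fixed compact subset of $\Omega$ for large $n$. Also, $|f|\le C\sum|\hat\kappa(k)|\le Cn$, and $|f|\le2M$ for $y\ge1$. Proposition 5, applied to $f/(Cn)$, gives

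$$\int_K\operatorname{Re}f\le CM(n/M)^\varepsilon\le CMn^{5\varepsilon}$$

for every compact $K\subset\Omega$. Integrating (13) over $t$ in a compact neighbourhood of the given set proves Proposition 6.

**Proposition 7** *Let $\chi$ and $v$ be fixed smooth functions with $0\le\chi\le1$, and let $n^{-5}\le\beta\le C$. At $t+iy$, uniformly for $n^{-\delta}\le y\le1$,*

$$|U|+|U'|/n\le C\beta^{-p_y*\chi}\left[p_y*(\beta^\chi|u-v|)+n^{-7/2}\right],\tag{14}$$

$$|W|\le\beta^{-p_y*\chi}\left[p_y*(\beta^\chi|\mu|)+Cn^{-7/2}\right].\tag{15}$$

*Consequently, for compact $K\subset\Omega$ and the same range of $y$,*

$$\sup_{t\in K}\,(|G|+|F|/n)\preceq y^{-2}M,\qquad\int_K|G(\cdot+iy)|^{1/2}\preceq M^{1/2}.\tag{16}$$

*For $\frac12\le y\le1$, one may take $K=\mathbb T$ in (16).*

For the proof, consider the outer function $\psi=\beta^{\chi+i\tilde\chi}$, where $\tilde\chi$ is the conjugate function. Its modulus at $t+iy$ is $\beta^{p_y*\chi}$. Its derivatives of order $j$ are $O(\log^jn)$, and $\psi'/\psi=O(\log n)$.

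We have $\psi U=p_y*(\psi e^{int}u)$. Replacing $u$ with $u-v$ changes this expression and its $t$-derivative by $O(n^{-\infty})$, by repeated integration by parts. Together with $|\dot p_y|\le Cp_y/y$, this gives (14).

By (9), $W=e^{-int}\rho-e^{-2int}\overline W$ on the boundary. The last term has bounded coefficients, supported in $k<-2n$. After multiplication by $\psi$, its coefficients are $O(\log^2n)$, and they are $O(n^{-\infty})$ for $k\ge-n$. Since $ny\ge n^{7/8}$, it follows that

$$\psi W=p_y*(\psi e^{-int}\mu)-p_y*(\psi e^{-int}\sigma)+O(n^{-\infty}).$$

Four integrations by parts bound the term containing $\sigma$ by $Cn^{-4+4\delta}\le Cn^{-7/2}$. This gives (15).

To obtain (16), fix $\varepsilon>0$. Choose smooth cutoffs $\vartheta_1,\vartheta_2$ with values in $[0,1]$, compactly supported in $\mathcal B$ and $\mathcal S$ respectively. We take their sum $\vartheta$ equal to $1$ on a fixed neighbourhood of $K$, and also outside a set of small measure. Since $Z$ is null, we can arrange that $p_y*(1-\vartheta)\le\varepsilon$ on $K$ for $y\le1$, and everywhere for $y\ge\frac12$.

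Use $\beta=M$ in both (14) and (15). In (14), take $\chi=1-\vartheta_1$ and $v=u^*$ on $\operatorname{supp}\vartheta_1$. In (15), take $\chi=1-\vartheta_2$. By Proposition 6, the two brackets are Poisson integrals of positive measures $\nu_1,\nu_2$ of mass $\preceq M$. The two functions $\chi$ add up to $1+(1-\vartheta)$, so

$$|G|+|F|/n\le Cn^{4\varepsilon}M^{-1}(p_y*\nu_1)(p_y*\nu_2).$$

The bound $p_y\le C/y$ and the Cauchy–Schwarz inequality now give (16), proving Proposition 7.

The next statement bounds integrals whose test functions may cross $Z$.

**Proposition 8** *Fix a compact interval $I$ of length less than $2\pi$ and a compact $K\subset\Omega$. Let $g=g_n$ be real, smooth and supported in $I$, with $\dot g$ supported in $K$ and $\|g^{(j)}\|_\infty\preceq1$ for each $j\ge0$. Let $q=q_n$ be holomorphic near $I+i[0,1]$, uniformly bounded on that rectangle, and real on $I$. Then*

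$$\Big|\int gq\,u\,d\rho\Big|+\frac1n\Big|\int gq\,\dot u\,d\rho\Big|\preceq M.$$

We use an almost analytic extension, as in [12, Sect. 3.1]. Fix an integer $N\ge4/\delta$ and a smooth function $b(y)$ equal to $1$ on $[0,\frac12]$ and to $0$ near $1$. Put

$$g^\sharp(t+iy)=b(y)\sum_{j=0}^Ng^{(j)}(t)\frac{(iy)^j}{j!}.$$

Apply Stokes' formula with $G(\zeta+i\tau)$ and let $\tau\downarrow0$, and do the same with $F$. By (9), the quantity to be estimated is at most

$$C\iint_{I\times(0,1)}|\bar\partial g^\sharp|\,(|G|+|F|/n)\,dt\,dy.$$

For $y\le\frac12$, the function $\bar\partial g^\sharp=g^{(N+1)}(t)(iy)^N/(2\,N!)$ vanishes unless $t\in K$. Hence (16) bounds the whole contribution of $y\ge n^{-\delta}$ by $\preceq M$. For $y<n^{-\delta}$, the estimate $|G|+|F|/n\le C/y$ gives a contribution $\preceq n^{-N\delta}\le M$. This proves Proposition 8.

### 4.2 The effect of a transversal switching

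**Proposition 9** *We have $n^{-3}\preceq M$.*

Let $t_0$ be a simple zero of $\sigma^*$. Changing the signs of $d$ and $u$ if necessary, assume $\dot\sigma^*(t_0)>0$. Proposition 3 gives $\sigma\to\sigma^*$ in $C^1$. Thus $\dot\sigma\ge c$ on a fixed interval $I$ around $t_0$, where $\sigma$ has a unique zero $t_n\to t_0$.

Fix a smooth $g\ge0$ supported in $I$ and equal to $1$ near $t_0$, so that $\dot g$ is supported in $\mathcal B$. Put $q=t-t_n$ and $s=\operatorname{sgn}q$. Since $\dot u\mu=0$ and $\int(gq\sigma)'s=0$,

$$-\int gq\,\dot u\,d\rho=\int(gq\sigma)'(s-u)=\int g(\sigma+q\dot\sigma)(s-u)+\int\dot g\,q\sigma(s-u).$$

The left side is $\preceq nM$ in modulus, by Proposition 8. The last integral is $\preceq M$ in modulus, by Proposition 6. The remaining integral is at least $2c\int g|q||s-u|$.

Since $|\dot u|\le n$, we have $|s-u|\ge\frac12$ on an interval of length $1/(2n)$ on at least one side of $t_n$. That integral is therefore at least $cn^{-2}$, which proves Proposition 9.

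### 4.3 Saturation of the envelope

From now on, set

$$y=n^{-\delta},\qquad\alpha=2\,\overline{U(\cdot+iy)}=2p_y*(e^{-int}u),\qquad h=1-|u^*|.$$

Then $|\alpha|\le2$ and $|\dot\alpha|\le Cn^\delta$.

**Proposition 10** *We have $(h-|\alpha|)_+\to0$ in $L^1$.*

We first bound $|G|$ from below. By Proposition 9, $|G|\ge M/2$ at some point of height $1$. The function $\log|G|$ is subharmonic, and $p_{1-y}$ lies between two positive constants. Hence, at height $y$,

$$\int\log^-(|G|/M)\le C+C\int\log^+(|G|/M).$$

By (16) and Jensen's inequality, any compact $K\subset\Omega$ contributes $o(\log n)$ to the last integral. Its complement contributes at most $C|\mathbb T\setminus K|\log n$, and $|\mathbb T\setminus K|$ can be arbitrarily small. Both integrals are therefore $o(\log n)$. As $|U|\le1$, we obtain

$$|W(t+iy)|\ge|G(t+iy)|\ge n^{-\delta/2}M\quad\text{outside a set of measure }o(1).\tag{17}$$

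Now fix compact arcs $I\subset\operatorname{int}K$ and $K\subset\mathcal S$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ near $I$ and to $1$ outside $K$. Put $w=n^{-5\chi}$ and $m(t)=p_y*(w|\mu|)(t)$. On $I$ we have $p_y*\chi=O(y)$, so (15) with $\beta=n^{-5}$ gives

$$|W(t+iy)|\le(1+o(1))\,m(t)+Cn^{-7/2},\qquad t\in I.\tag{18}$$

On the other hand,

$$2\operatorname{Re}G(t+iy)=\int p_y(t-\cdot)\,w\,u\,d\rho+\int p_y(t-\cdot)(1-w)\,u\,d\rho.$$

The function $p_y(t-\cdot)w$ satisfies (12), so the first integral is at least $(h_K-o(1))m(t)-Cn^{-4}$. To the second we apply Proposition 8 with

$$g=1-w,\qquad q(\zeta)=\frac{\sinh y}{y\,(\cosh y-\cos(t-\zeta))}.$$

The function $q$ is uniformly bounded on the relevant rectangle, because $g$ vanishes near $I$. The second integral is thus $\preceq yM$ in modulus, uniformly for $t\in I$.

Proposition 9 gives $n^{-7/2}=o(n^{-3\delta/4}M)$. Combining these estimates with (18), we find

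$$2|U||W|\ge2\operatorname{Re}G\ge(h_K-o(1))|W|-Cn^{-3\delta/4}M\qquad\text{on }I+iy.$$

Dividing by $|W|$ and using (17) yields $|\alpha|\ge h_K-o(1)$ on $I$, outside a set of measure $o(1)$.

Any compact subset of $\mathcal S$ can be covered by finitely many such arcs $I$, with $h$ varying arbitrarily little on each corresponding $K$. Since $h=0$ almost everywhere outside $\mathcal S$, Proposition 10 follows.

### 4.4 Shape of the oscillation

It remains to show that so large an envelope leaves no room for any other oscillation. Fix $\epsilon\in\{1,-1\}$ and let $E=\{\epsilon u^*\ge0\}$. By the Fejér–Riesz theorem, $1-\epsilon u=|g|^2$, where $g$ has spectrum in $[0,n]$ and $|g|\le\sqrt2$.

Let $T_1$ and $T_3$ be convolution with $p_y$ and $e^{int}p_y$, let $T_2=\mathrm{Id}-T_1-T_3$, and put $g_j=T_jg$. The Poisson integral is multiplicative on the factors $g$ and $e^{int}\bar g$, since both have nonnegative spectrum. Applying it to their product $e^{int}(1-\epsilon u)$ and conjugating gives

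$$2\bar g_1g_3=2e^{-ny}-\epsilon\alpha e^{int}.\tag{19}$$

The symbols $m_1=e^{-y|k|}$, $m_3=e^{-y|k-n|}$ and $m_2=1-m_1-m_3$ satisfy

$$m_1^2+m_2^2+m_3^2\le1+2m_1m_3\le1+2e^{-ny}.$$

Also, by continuity of translations in $L^2$,

$$\|T_j(1_Eg)-1_Eg_j\|_2\le C\int p_y(s)\,\|1_E(\cdot-s)-1_E\|_2\,ds\to0.$$

Parseval's identity and weak convergence therefore give $\sum_j\int_E|g_j|^2\le\int_Eh+o(1)$. By (19), this reads

$$\int_E\left[|g_2|^2+(|g_1|-|g_3|)^2+(|\alpha|-h)\right]\le o(1).$$

In view of Proposition 10, each of the three terms tends to zero in $L^1(E)$. Thus, in $L^1(E)$, we have $|\alpha|\to h$ and

$$1-\epsilon u=|g_1|^2+|g_3|^2+2\operatorname{Re}(\bar g_1g_3)+o(1)=1-\epsilon u^*-\epsilon\operatorname{Re}(\alpha e^{int})+o(1).$$

All these functions are uniformly bounded, and the two sets $E$ cover $\mathbb T$. This proves (5), and hence Proposition 1(ii).

### 4.5 Relative degree one

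Let $r=1$ and $u^\flat=K_n*u$. We first claim that

$$\int(1-|u^\flat|)\,d|\mu|+\int(1-|u^\flat|)|\sigma|+\int(1-|u^*|)|\sigma|=O(n^{-2}).\tag{20}$$

The first term is at most $\int(u-u^\flat)\,d\mu=\int\sigma(u-u^\flat)=O(n^{-2})$. Comparing $u$ with the feasible input $K_n*\operatorname{sgn}\sigma$ gives $\int\sigma u\ge\int|\sigma|-Cn^{-2}$. The same lower bound then holds for $\int\sigma u^\flat$, which handles the second term. It also holds for $\int\sigma u^*$, because

$$\int\sigma(u^*-u)=\int\sigma^*(u^*-u)+\sum\Pi|\hat u^*-\hat u|^2\ge0.$$

This proves (20).

Let $u^+=(e^{int}\Theta_n)*u$. This kernel has mean zero and modulus at most $CK_n$. Subtracting $1$ or $-1$ from $u$ therefore gives $|u^+|\le C(1-|u^\flat|)$. By (20), the measures $n^2u^+\rho$ have bounded mass. They have no frequencies in $[0,n]$, since $u^+$ has spectrum in $[n/2,n]$.

Any weak-* subsequential limit $\nu$ thus has $\hat\nu(k)=0$ for all $k\ge0$. It has total mass zero and, by the theorem of F. and M. Riesz, is absolutely continuous. Since $u-2\operatorname{Re}u^+$ is bounded and has degree at most $3n/4$, (8) shows that $n^2u\rho\to2\operatorname{Re}\nu$ in distributions along the subsequence.

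Fix a smooth $\varphi\ge0$, and use (10) with $v=u^*$ on its support. If that support lies in $\mathcal B$, then $\int\varphi u\,d\rho\ge-O(n^{-\infty})$. If it lies in $\mathcal S$, then (11), integration by parts and (20) give

$$\int\varphi u\,d\rho\ge c\int\varphi\dot\sigma^2-\frac Cn\int_{\operatorname{supp}\varphi}|\sigma|-O(n^{-\infty})\ge c\int\varphi\dot\sigma^2-Cn^{-3}.$$

Hence $\operatorname{Re}\nu\ge0$ on $\Omega$. As $Z$ is null, $\operatorname{Re}\nu=0$. This holds for every subsequential limit, so the last display yields $n\dot\sigma\to0$ in $L^2_{\rm loc}(\mathcal S)$.

For $n\ge\deg d$, the degree of $\sigma$ is at most $n$, so $\ddot\sigma=\dot\Theta_{4n}*\dot\sigma$. This kernel has $L^1$ norm $O(n)$ and is $O(n^{-\infty})$ away from the origin. Thus $\ddot\sigma\to0$, and by (11) $u\to u^*$, in $L^2_{\rm loc}(\mathcal S)$. Finally, $\int_{\mathcal B}|u-u^*|=\int_{\mathcal B}(1-u^*u)\to0$ by weak convergence. Since the inputs are bounded, Proposition 1(i) follows.

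## 5 Case study: voltage tracking in DC/AC converters

### 5.1 Plants without zeros

Consider a plant $a(D)v=u$, where $a$ is a real Hurwitz polynomial of degree $r$, with cost $\int(v-v_{\rm ref})^2$ and a bandlimited reference. The tracking error obeys a system of the form (1), with

$$d=-a(D)v_{\rm ref},\qquad\Pi(k)=|a(ik)|^{-2},\qquad L=a(D)a(-D).$$

On singular arcs, $u^*=-d$. In this section, $\sigma$ stands for $\sigma^*$.

**Proposition 11** *For such a plant with nonconstant $d$, Assumptions 1 and 2 hold.*

Assumption 1 is clear. Since $Z$ consists of zeros of $\sigma$, it suffices to show that only finitely many non-isolated zeros belong to $Z$. By Rolle's theorem, these zeros are *flat*, meaning that $\sigma^{(j)}=0$ there for all $j<2r$.

Near a flat zero with $|d|>1$, (3) shows that $\sigma^{(2r)}$ has a fixed strict sign, so the zero is isolated. The set $\{|d|=1\}$ is finite. Between two flat zeros in the same component of $\{|d|<1\}$, integration by parts gives

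$$0\le\int(a(-D)\sigma)^2=\int\sigma L\sigma\le-\int(1-|d|)|\sigma|.\tag{21}$$

The open interval between them therefore lies in $\mathcal S$. Each of the finitely many components thus contains at most two flat zeros in $Z$, proving Proposition 11.

### 5.2 Single-phase inverter with a sinusoidal reference

The RLC inverter of [3, Sect. 2.2] is such a plant, with $r=2$. For a sinusoidal reference, a time shift gives $d=-\lambda\cos t$. Here $\lambda$ is the ratio of the input amplitude needed for perfect tracking to the available DC voltage. Let $\omega_d\ge0$ be the modulus of the imaginary part of the roots of $a$.

**Proposition 12** *Let $\lambda>1$.*

*(i) If $\omega_d\arccos(1/\lambda)\le\pi/2$, then (5) and (6) hold.*

*(ii) Every compact subset of $\{|\cos t|<1\}$ lies in $\mathcal S$ when $\lambda$ is close enough to $1$. Consequently,*

$$\lim_{\lambda\downarrow1}\ \lim_{n\to\infty}\frac{\|u_n-u^*\|_2}{\|u^*\|_2}=\sqrt{\frac32-\frac4\pi}\approx0.476.\tag{22}$$

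To prove (i), note first that if $\mathcal S$ is empty, then $|u^*|=1$ almost everywhere. Weak convergence is then strong, and the claims hold with $\alpha_n=0$. Otherwise it suffices to find a simple zero of $\sigma$. Suppose there is none.

Assume that a singular arc has an endpoint $\tau$ with $|d(\tau)|<1$. This point is flat, so (3) gives $\sigma\sigma^{(4)}<0$ on $\mathcal B$ near $\tau$. By Taylor's formula, $\tau$ cannot be an endpoint of a bang arc. Since $\tau\notin\mathcal S$, every neighbourhood of $\tau$ must then contain a whole bang arc. At both ends of that arc $\sigma=\dot\sigma=0$, so $\int\sigma\sigma^{(4)}=\int\ddot\sigma^2\ge0$ over it, a contradiction.

Thus $\mathcal S$ contains a whole component of $\{|d|<1\}$. Uniqueness gives $u^*(t+\pi)=-u^*(t)$, so it contains both components. Hence $\sigma$ is flat at both ends of the interval $|t|<\arccos(1/\lambda)$, on which $L\sigma=\lambda\cos t-u^*>0$.

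Let $\gamma+i\omega_d$ be a root of $a$. The function $\phi=e^{\gamma t}\cos\omega_dt$ is positive on this interval and solves $L\phi=0$. Integrating over the interval gives $0<\int\phi L\sigma=\int\sigma L\phi=0$. This contradiction proves (i).

To prove (ii), observe that $J(u^*)\le J(\cos t)\to0$ as $\lambda\downarrow1$. Since $\sigma$ stays bounded in $W^{4,\infty}$, it tends to zero in $C^3$. Fix a compact arc $I\subset\{|\cos t|<1\}$, so that $|d|\le1-c$ on $I$ for $\lambda$ near $1$.

For a subarc of $I$, let $E$ be the integral of $|\sigma|$ over it. Let $N$ be the maximum of $|\sigma^{(j)}|^{1/(4-j)}$ over $0\le j\le3$ and its two endpoints; this is uniformly small. The integration by parts in (21) now produces boundary terms $\sigma^{(i)}\sigma^{(j)}$ with $i+j\le3$. Hence $E\le CN^5$.

If $N>0$, expand $\sigma$ at an endpoint $t_1$ where the maximum is attained, in the inward direction:

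$$\sigma(t_1\pm Ns)=N^4\big(Q(s)+O(s^4)\big).$$

Here $Q$ is a cubic with $\max_j|Q^{(j)}(0)|=1$. For $0<\ell\le1$ we have $\int_0^\ell|Q|\ge c\ell^4$, while the remainder contributes $O(\ell^5)$. For a fixed small $\ell$, the piece of length $\ell N$ next to $t_1$ therefore contributes at least $cN^5$ to $E$.

Removing this piece reduces $E$ by a fixed factor and shortens the arc by at most $CE^{1/5}$. Start from $I$ and iterate, stopping if $N=0$. The total length removed is at most $C(\int_I|\sigma|)^{1/5}$, which tends to zero with $\lambda-1$. In particular, every piece fits in the current arc. On what remains, $\sigma=0$, which proves the first claim of (ii).

It follows that $u^*\to\cos t$ almost everywhere as $\lambda\downarrow1$. Since $\int(1-|\cos t|)^2=\frac32-\frac4\pi$ and $\int\cos^2t=\frac12$, (6) gives (22), completing the proof of Proposition 12.

For $\lambda\le1$, the error in (22) is zero for every $n\ge1$. The limiting error therefore jumps as soon as the constraint prevents perfect tracking.

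For the circuit of [3, Table 2], $\omega_d\approx1.676$, and perfect tracking requires a dimensionless voltage bound of about $0.781$. Part (i) covers all bounds from $0.47$ up to that threshold, and part (ii) shows that the carrier is present near the threshold. We do not determine whether singular arcs are present at the value $0.55$ used in [3].

## 6 Conclusions

We identified the limit of the optimal bandlimited input for single-input periodic LQ problems with an amplitude bound and no input weight, under Assumptions 1 and 2. For relative degree one it is the unrestricted optimal input. For higher relative degree, one transversal switching produces a carrier of amplitude $1-|u^*|$ on every singular arc. When such arcs exist, the $L^2$ norm of the input's derivative grows linearly with the bandwidth.

Solving Problem 2 more accurately does not remove the carrier: by (4), any feasible input of degree at most $n$ with cost $J(u_n)+o(n^{-2r})$ also satisfies (5). Filtering with $K_n$ does remove it, while preserving feasibility and adding only $O(n^{-2})$ to the cost. The results are asymptotic and do not say at which $n$ the carrier becomes visible. State constraints and multiple inputs are not covered.

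## APPENDIX

## A Proof of Proposition 5

We identify $\mathbb T$ with the unit circle and enumerate $Z=\{z_1,z_2,\dots\}$. On $\{|z|\ge1/e\}\cup\{\infty\}$, define

$$V(z)=\sum_j2^{-j}\log\frac{|1-z_j/z|}{4}.$$

This function is negative, is harmonic outside $Z$, and tends to $-\infty$ at each point of $Z$. Choose $b>0$ with $bV\ge-\varepsilon$ on $K$, and let

$$\mathcal D=\{z:\ 1/e<|z|\le\infty,\ bV(z)>-1\}.$$

This open set contains $K$, and its closure avoids $Z$. Let $K'\subset\Omega$ be a finite union of closed arcs whose interior contains $\overline{\mathcal D}\cap\mathbb T$.

Extend $\arg f$ from $K'$ to a smooth function $\phi$ on $\mathbb T$ with $|\phi|<\pi/2$. The outer function $H=\exp(\tilde\phi-i\phi)$ has $|H(0)|=1$, and both $H$ and $1/H$ have positive real part. The Herglotz representation gives

$$|H(z)|\le\frac2{1-|z|},\qquad\int_{\mathbb T}\operatorname{Re}\frac1H\le1.$$

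The product $g=fH$ is real and positive on $K'$. By Schwarz reflection, it extends holomorphically to a fixed neighbourhood of $\overline{\mathcal D}$. The bound on $H$ shows that $|g|^{1/2}$ has uniformly bounded area integral over the Riemann sphere. Since $|g|^{1/2}$ is subharmonic, $|g|\le C$ on $\overline{\mathcal D}$, with $C$ independent of $f$.

At each point of $\partial\mathcal D$, either $bV=-1$, or $|z|=1/e$ and $|g|\le C\eta$. In both cases,

$$\log|g|\le\log C+(1+bV)\log\eta.$$

The maximum principle extends this inequality to $\mathcal D$, so $g\le C\eta^{1-\varepsilon}$ on $K$. Finally,

$$\int_K\operatorname{Re}f=\int_Kg\,\operatorname{Re}\frac1H\le C\eta^{1-\varepsilon},$$

which proves Proposition 5.
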